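# Intercausal Independence with a Multi-Valued Common Effect: The Sharp Growth Rate of Isolated Zero Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Evidence about a common effect usually makes its causes dependent. A state of evidence that leaves them independent is called a *zero point*. Druzdzel and Henrion's analysis of indirect evidence shows that a binary effect has at most two isolated zero points. We determine how this bound grows with the number $m$ of outcomes of the effect. We count zero points that are isolated among the complex solutions of the independence equations, which include all non-degenerate ones. Their maximum number is $4^{(1+o(1))\sqrt m}$. Two causes attain this rate, and no number of causes exceeds it. The underlying theorem gives the sharp constant in the exponent for the number of isolated rank-one matrices, or rank-one tensors of any order, in an $m$-dimensional complex linear space.

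## 1 INTRODUCTION

Independent causes tend to become dependent when something is learned about their common effect. A signal failure and a shortage of drivers may be unrelated. Yet once a crowded platform suggests that the trains are late, news of one changes our belief in the other. Some states of evidence are exceptions: they are informative about the effect, and the causes nevertheless remain independent. The best known example is the observed absence of the effect in a Noisy-OR gate.

Wellman and Henrion (1993) relate the sign of intercausal dependence to product synergy. Agosta (1991) studied distributions for which the dependence vanishes and connected them with likelihood matrices of rank one. Druzdzel and Henrion (1993) extended the analysis to uninstantiated ancestors and indirect evidence. In the proof of their Theorem 4 they show that, for a binary effect, the interaction is quadratic in the likelihood ratio of the evidence. It therefore has at most two zero points unless it vanishes identically, however many outcomes the causes have.

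We ask how far this bound extends to an effect with $m$ outcomes. Two classical estimates apply. Bézout's theorem gives $2^{m-1}$ isolated zero points. For causes with $p$ and $q$ outcomes, the degree of the Segre variety gives $\binom{p+q-2}{p-1}$, a bound familiar from the counting of product vectors in quantum information (Chen & Đoković, 2013; Na, 2013). We know of no published subexponential bound in terms of $m$ alone for general matrices. For symmetric matrices, the question is related to the conjecture of Eisenbud, Green, and Harris (1993), whose proof in characteristic zero has been announced (OpenAI, 2026). We do not use that result.

We construct networks with $4^{(1-o(1))\sqrt m}$ non-degenerate zero points. We then prove that the constant $4$ cannot be increased, even if all zero points that are isolated as complex solutions are counted. The upper bound is the main contribution.

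All variables are discrete. The causes are independent a priori and have strictly positive distributions. Lower case letters denote variables and indexed letters denote their outcomes. Every $o(1)$ refers to $m\to\infty$ and is uniform in all other parameters.

Section 2 defines zero points, and Section 3 gives the example. Section 4 states the matrix theorems and their consequence for intercausal reasoning. Section 5 treats uninstantiated ancestors. All proofs are in the appendix.

## 2 ZERO POINTS

Let $a$ and $b$ be the direct predecessors of $c$, and let $c$ have outcomes $c_1,\dots,c_m$. Let $D$ be an observation that depends on $a$ and $b$ only through $c$. Put $\lambda_k=Pr(D|c_k)$, and define the *likelihood matrix*

$$M(\lambda)_{ij}=Pr(D|a_ib_j)=\sum_{k=1}^m\lambda_k\,Pr(c_k|a_ib_j).$$

A *state of evidence* is a non-negative vector $\lambda$ with $M(\lambda)\ne0$, taken up to scale. The posterior probability of $a_ib_j$ is proportional to $Pr(a_i)Pr(b_j)M(\lambda)_{ij}$. Hence $a$ and $b$ are independent given $D$ exactly when all $2\times2$ minors of $M(\lambda)$ vanish. We call these quadratic conditions the *independence equations*.

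**Definition 1 (zero point)** *A state of evidence is a zero point if it satisfies the independence equations. It is* isolated *if, up to scale, it is an isolated complex solution of them. It is* simple *if their Jacobian at this point has rank $m-1$.*

At a simple zero point, every change of evidence other than rescaling creates a dependence to first order. Simple zero points are isolated. The uninformative state $\lambda=(1,\dots,1)$ is always a zero point.

With more than two causes, $M(\lambda)$ is a tensor. The causes are mutually independent given $D$ exactly when this tensor has rank one, that is, when it is a product of vectors. Definition 1 then applies with the $2\times 2$ minors of its flattenings.

## 3 NETWORKS WITH MANY ZERO POINTS

A polynomial with $2n$ distinct roots and degree $2n$ splits into two factors of degree $n$ in $\binom{2n}{n}$ ways. This classical count can be realized by a belief network.

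**Theorem 1 (many zero points)** *For every $n\ge1$ there is a strictly positive table $Pr(c|ab)$, in which $a$ and $b$ have $n+1$ outcomes and $c$ has $n^2+1$ outcomes, with exactly $\binom{2n}{n}$ zero points. All of them are simple.*

The case $n=1$ gives the two zero points of a binary effect. An effect with $101$ outcomes can have $184{,}756$. Taking $n=\lfloor\sqrt{m-1}\rfloor$ gives $4^{(1-o(1))\sqrt m}$ zero points with at most $m$ outcomes.

## 4 THE SHARP BOUND

### 4.1 RANK-ONE MATRICES

In this subsection all spaces are complex. The *degree* of an algebraic set is the sum of the degrees of its irreducible components, of all dimensions. Our first theorem shows that imposing rank one on a set of dimension $e$ costs much less than the factor $2^e$ allowed by Bézout's theorem.

**Theorem 2 (rank one on an algebraic set)** *Let $X$ be an affine algebraic set of dimension at most $e$. Let $M(\xi)$ be a matrix of any size whose entries are affine-linear in $\xi$. Then*

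$$\deg\{\xi\in X:\operatorname{rank}M(\xi)=1\}\le G(e)\deg X,\qquad G(e)=8(e+1)(2e+2)^{6\sqrt e}.$$

For a linear space $L$ of matrices, let $Z(L)\subseteq\mathbb P(L)$ be its set of rank-one matrices up to scale. Let $N(m)$ be the largest number of isolated points of $Z(L)$, over all matrix sizes and all $L$ with $\dim L\le m$. We allow $Z(L)$ to have components of positive dimension as well.

**Theorem 3 (isolated rank-one matrices)** $N(m)=4^{(1+o(1))\sqrt m}$.

The constant arises as follows. Suppose that a component of positive dimension spans $m$ dimensions, and that its column and row vectors span $p$ and $q$ dimensions. A suitable hyperplane cuts it into two pieces, which lie in spaces of dimensions $m-p$ and $m-q$. Since $pq\ge m$, one has

$$4^{\sqrt{m-p}}+4^{\sqrt{m-q}}\le4^{\sqrt m}.$$

Isolated points cannot be cut in this way. We therefore project and slightly enlarge the space until the points lie on components of large dimension. Theorem 2 is the main tool for showing that these components cannot contain many more of the points than their degree.

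### 4.2 INTERCAUSAL INDEPENDENCE

Additional causes do not raise the rate.

**Theorem 4 (any number of causes)** *A complex linear space of tensors of dimension at most $m$, of any order and size, contains at most $4^{(1+o(1))\sqrt m}$ isolated rank-one tensors up to scale. Consequently, the maximum number of isolated zero points of an effect with at most $m$ outcomes and any number of causes is $4^{(1+o(1))\sqrt m}$. The same holds for simple zero points.*

## 5 UNINSTANTIATED ANCESTOR NODES

Let $c$ have a third predecessor $x$, and let $M_i(\lambda)$ be the likelihood matrix of $a$ and $b$ given $x_i$. We consider states of evidence for which these matrices are not all zero.

Druzdzel and Henrion distinguish product synergy I, which concerns each value of $x$, from product synergy II, which concerns each distribution of $x$. Accordingly, call $\lambda$ a zero point *of type I* if every $M_i(\lambda)$ has rank at most one. Call it a zero point *of type II* if every convex combination of these matrices has rank at most one. Both conditions are systems of quadratic equations in $\lambda$, and isolation again refers to their complex solutions.

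**Theorem 5 (uninstantiated ancestor)** *Let $c$ have at most $m\ge2$ outcomes. The maximum number of isolated zero points is exactly $2^{m-1}$ for type I, and is $4^{(1+o(1))\sqrt m}$ for type II. The first maximum is attained with binary $a$ and $b$.*

Thus Bézout's bound is exact when independence is required only for each instantiation of the ancestor. It is far from exact when independence must also hold with the ancestor uninstantiated.

## 6 CONCLUSION

The bound of two zero points for a binary effect becomes $4^{(1+o(1))\sqrt m}$ for an effect with $m$ outcomes, and the constant $4$ is sharp. We have not determined the lower-order terms, or whether the networks of Theorem 1 are exactly optimal. Our upper bounds also do not cover degenerate zero points that are isolated among real solutions but lie on a complex curve of solutions.

## APPENDIX: PROOFS

We regard matrices as elements of $U\otimes V$. For linear forms $\alpha$ on $U$ and $\beta$ on $V$, we write $\alpha M\in V$ and $M\beta\in U$. If $\alpha M\beta=1$, then $M$ has rank one exactly when $M=(M\beta)\otimes(\alpha M)$.

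"Generic" means chosen from a suitable dense Zariski-open set. The *local dimension* at a point is the largest dimension of a component through it. We use Bertini's theorem and the following standard facts (Heintz, 1983; Fulton, 1998).

**(D1)** If $Y$ is defined by any number of equations of degree at most $k$, then $\deg(X\cap Y)\le k^{\dim X}\deg X$. In particular, linear sections do not increase degree.

**(D2)** Degree does not increase on passing to an open subset, or to the closure of an affine-linear image. It is preserved by taking the preimage under a surjective affine-linear map. For an irreducible projective variety, it is preserved by a linear projection whose center misses the variety and which is birational onto its image.

**(D3)** In the Segre embedding, $\mathbb P^{p-1}\times\mathbb P^{q-1}$ has degree $\binom{p+q-2}{p-1}\le q^{p-1}$. For irreducible projective $X$, the product $X\times\mathbb P^1$ has degree $(\dim X+1)\deg X$.

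Equations of the form $f(\xi)=\tau g(\xi)$, with $f$ and $g$ affine-linear, become linear in the latter embedding. Hence, for affine $X$, any system of such equations defines a subset of $X\times\mathbb C$ of degree at most $(\dim X+1)\deg X$. We include this consequence in (D3).

### A.1 THE EXAMPLE

**Proof of Theorem 1:** Let $U$ and $V$ both be the space of polynomials of degree at most $n$. Then $U\otimes V$ consists of polynomials $f(s,t)$. Put

$$L=\{f: f(i,i)=0\text{ for }i=1,\dots,2n\}.$$

The conditions are independent, so $\dim L=n^2+1=m$.

A non-zero product $g\otimes h$ lies in $L$ exactly when $gh$ is a scalar multiple of $\prod_{i=1}^{2n}(s-i)$. Up to scale there are $\binom{2n}n$ such products, even over $\mathbb C$. Each is represented by real, monic, coprime $g$ and $h$ of degree $n$.

The kernel of the Jacobian of the minors at $g\otimes h$ consists of the matrices $\tilde g\otimes h+g\otimes\tilde h$. Such a matrix lies in $L$ only if $\tilde gh+g\tilde h$ is a multiple of $gh$. Then $g$ divides $\tilde g$ and $h$ divides $\tilde h$, so the matrix is a scalar multiple of $g\otimes h$. This will give simplicity.

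We now choose coordinates. Fix one of the products, $g_0\otimes h_0$, and a small $\eta>0$. Give the polynomial $yg_0+\sum_{j<n}y_js^j$ in $U$ the coordinates

$$(y,\ y+\eta y_0,\ \dots,\ y+\eta y_{n-1}).$$

Do the same in $V$ with $h_0$. Then $g_0\otimes h_0$ is the all-ones matrix $J$, and all the other products tend to $J$ as $\eta\to0$.

Let $Q_1,\dots,Q_{m-1}$ be a real orthonormal basis of the orthogonal complement of $J$ in $L$, for the entrywise inner product. Define

$$P_k=\frac Jm+\frac{Q_k}{m^2}\quad(k<m),\qquad P_m=\frac Jm-\sum_{k<m}\frac{Q_k}{m^2}.$$

These matrices are strictly positive and sum to $J$. We may therefore set $Pr(c_k|a_ib_j)=(P_k)_{ij}$, which gives

$$M(\lambda)=\frac{\sum_k\lambda_k}{m}J+\sum_{k<m}\frac{\lambda_k-\lambda_m}{m^2}Q_k.$$

This is an isomorphism onto $L$, and the norm of its inverse does not depend on $\eta$. For small $\eta$, every one of the products corresponds to a vector $\lambda$ close to $(1,\dots,1)$, hence to a state of evidence. □

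### A.2 RANK ONE ON AN ALGEBRAIC SET

The first part of the next lemma is a classical observation going back to Flanders (1962).

**Lemma 1 (maximal rank)**

1. *If linear maps $P,Q$ satisfy $\operatorname{rank}(P+\tau Q)\le\operatorname{rank}P$ for all $\tau$, then $Q(\ker P)\subseteq\operatorname{im}P$.*
2. *If $T\subseteq U\otimes V$ is a subspace of dimension at least $r^2$, then $\dim T\beta\ge r$ for generic $\beta$, or $\dim\alpha T\ge r$ for generic $\alpha$.*

**Proof:** (1) Let $Py_1,\dots,Py_k$ be a basis of $\operatorname{im}P$. Suppose that $Py=0$ and $Qy\notin\operatorname{im}P$. For small $\tau\neq0$, the images of $y_1,\dots,y_k,y/\tau$ under $P+\tau Q$ are independent, a contradiction.

(2) Choose $\beta$ and $\alpha$ maximizing $r_1=\dim T\beta$ and $r_2=\dim\alpha T$. Generic forms attain these maxima. By (1), every $M\in T$ with $M\beta=0$ and $\alpha M=0$ lies in $T\beta\otimes\alpha T$. Hence $\dim T\le r_1r_2+r_1+r_2$. This is less than $r^2$ if $r_1,r_2\le r-1$. □

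The following proof uses residual intersections, an idea from the work of Stückrad and Vogel (1982) and from the theory of polar varieties of an ideal (Gaffney & Gassler, 1999).

**Proof of Theorem 2:** We first show, by induction on $e$, that the rank-one set has at most $g(e)\deg X$ isolated points, where $g(e)=8(2e+2)^{6\sqrt e}$. For $e\le3$ this follows from (D1). Treating components separately, we may assume that $X$ is irreducible of dimension $e\ge4$. Put $r=\lfloor\sqrt e\rfloor$.

Let $\Gamma$ be the set of isolated points. Choose $\alpha_0,\beta_0$ such that $\mu=\alpha_0M\beta_0$ vanishes nowhere on $\Gamma$, and put

$$S=\mu M-(M\beta_0)\otimes(\alpha_0M).$$

Where $\mu\neq0$, we have $S=0$ exactly when $M$ has rank one. Thus each $z\in\Gamma$ is an isolated zero of $S$ on $X$.

Consider the closure of the graph of $\xi\mapsto[S(\xi)]$ in $X\times\mathbb P(U\otimes V)$. Its fiber over $z$ is non-empty and locally defined by one equation, so it has dimension $e-1$. Let $\Phi_z$ be the cone over this fiber, of dimension $e$.

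Apply Lemma 1(2) to the tangent space at a smooth point of $\Phi_z$. Either $\Phi_z\beta$ has dimension at least $r$ for generic $\beta$, or the transposed statement holds. After transposing if necessary, we can fix one $\beta$ for which $\dim\Phi_z\beta\ge r$ at all points of a set $\Gamma'\subseteq\Gamma$ with $|\Gamma'|\ge|\Gamma|/2$.

Let $X^\circ\subseteq X$ be the open set where $\mu\ne0$ and $S\beta\ne0$. Let $\widetilde X\subseteq X\times\mathbb P(U)$ be the closure of the graph of $[S\beta]$ over $X^\circ$. Its fiber over $z\in\Gamma'$ contains every non-zero direction in $\Phi_z\beta$, so it has dimension at least $r-1$.

Cut $\widetilde X$ by $r-1$ generic linear forms $\alpha_1,\dots,\alpha_{r-1}$ on $\mathbb P(U)$. The section meets each of these fibers, and all its components have dimension $e-r+1$. The part of $\widetilde X$ not over $X^\circ$ has dimension at most $e-1$, so it meets the section in dimension at most $e-r$. Every component of the section therefore has a dense subset lying over $X^\circ$. It follows that

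$$X'=\overline{\{\xi\in X^\circ:\alpha_iS(\xi)\beta=0,\ 1\le i<r\}}$$

has dimension $e-r+1$ and contains $\Gamma'$.

The set under the bar is the projection of an open subset of the solutions in $X\times\mathbb C$ of

$$\alpha_iM\beta=\tau\,\alpha_iM\beta_0,\qquad 0\le i<r.$$

Indeed, the equation with $i=0$ determines $\tau$, and then $S\beta=\mu(M\beta-\tau M\beta_0)$. By (D2) and (D3), $\deg X'\le(e+1)\deg X$.

The points of $\Gamma'$ are isolated rank-one points of $X'$. Since $r-1\ge\sqrt e/3$, we have $\sqrt{e-r+1}\le\sqrt e-1/6$. The induction hypothesis gives

$$|\Gamma|\le2(e+1)\,g(e-r+1)\deg X\le g(e)\deg X.$$

Finally, for $0\le j\le e$, cut $X$ by $j$ generic hyperplanes. The $j$-dimensional components of the rank-one set yield as many isolated points as their total degree. Applying the bound just proved and summing over $j$ gives the theorem. □

### A.3 ISOLATED RANK-ONE MATRICES

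Let $N_e(m)$ be the largest total degree of the $e$-dimensional components of $Z(L)$ with $\dim L\le m$. Thus $N_0=N$. A generic hyperplane section and (D1) give

$$N_{e+1}(m)\le N_e(m)\le2^m.\tag{1}$$

**Lemma 2 (splitting)** *Let $e\ge1$, and let $X$ be a non-empty union of $e$-dimensional components of $Z(L)$. Let $k,p,q$ be the dimensions of the spans of the matrices $u\otimes v$ in $X$, of their factors $u$, and of their factors $v$. Then $p,q\le k\le pq$ and*

$$\deg X\le N_{e-1}(k-p)+N_{e-1}(k-q).$$

*Moreover, $2^{-p/\sqrt k}+2^{-q/\sqrt k}\le1$.*

**Proof:** Replace $L,U,V$ by the three spans. The inequalities $p,q\le k\le pq$ are then clear.

For generic $\alpha$ and $\beta$, the hyperplane $\alpha M\beta=0$ cuts on $X$ the sum of the divisors $\alpha(u)=0$ and $\beta(v)=0$. Their degrees add up to $\deg X$. Both linear systems are free of base points, so by Bertini's theorem the components of each divisor have multiplicity one.

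A component of $X$ meets any other component of $Z(L)$ in dimension at most $e-1$. The equation $\alpha(u)=0$ lowers this dimension further. The first divisor is therefore a union of distinct $(e-1)$-dimensional components of $Z(L')$, where $L'=\{M\in L:\alpha M=0\}$.

Since $\alpha(u)\ne0$ on a dense subset of $X$, we have $\alpha L=V$. Hence $\dim L'=k-q$. The second divisor is treated symmetrically, which proves the degree bound.

For the last claim, the derivative of $\ln y\,\ln(1-y)$ on $(0,1)$ is $\phi(1-y)-\phi(y)$, where $\phi(y)=\sum_{j\ge0}y^j/(j+1)$ is increasing. The maximum is thus at $y=1/2$, and $\log_2y\,\log_2(1-y)\le1$. Taking $y=2^{-p/\sqrt k}$ gives

$$1-y\ge2^{-\sqrt k/p}\ge2^{-q/\sqrt k}.\qquad\square$$

We next describe the projections. Let $L\subseteq U\otimes V$ and $p=\dim U$. For a proper subspace $E\subset U$, let $\pi_E$ denote reduction of the first factor modulo $E$, and put

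$$F(E)=\{v\in V:(U/E)\otimes v\subseteq\pi_EL\}.$$

This is a subspace of $V$, and it increases with $E$. Take a generic flag $E_0\subset E_1\subset\dots\subset E_{p-1}$ with $\dim E_t=t$, and write

$$U_t=U/E_t,\quad\pi_t=\pi_{E_t},\quad L_t=\pi_tL,\quad Z_t=Z(L_t),\quad F_t=F(E_t).$$

For $s\le t$, we also write $\pi_t$ for the induced map on $U_s\otimes V$, and we define the enlarged space

$$L_{s,t}=L_s+(E_t/E_s)\otimes F_t.$$

Call $s$ *stable* if $s=0$ or $\dim F_s=\dim F_{s+1}$.

**Lemma 3 (generic projections)**

1. *$L\cap(E_t\otimes V)\subseteq E_t\otimes F_t$.*
2. *If $s$ is stable, then $F_s$ is the same subspace for all generic flags.*
3. *Let $\alpha_0$ vanish on $E_t$, let $\beta_0$ vanish on $F_t$, and restrict all sets to the affine chart $\alpha_0M\beta_0=1$. For $s\le t$, the map $\pi_t$ takes $Z(L_{s,t})$ isomorphically onto a subset $R_{s,t}$ of $Z_t$. This subset is the set where a certain matrix, depending linearly on the point, has rank one.*
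4. *In the same chart, $\pi_t$ takes $Z(L)$ isomorphically onto a set defined by equations of degree at most two.*

**Proof:** (1) By genericity, the rank of $\pi_t$ on $L$ is maximal among the maps induced by surjections $U\to U_t$. Extend any linear $\varphi:E_t\to U_t$ by zero on a complement of $E_t$. All the maps $\pi_t+\tau\varphi$ are surjective.

Lemma 1(1) now gives $(\varphi\otimes1)M\in L_t$ for every $M\in L\cap(E_t\otimes V)$. Taking $\varphi$ of rank one, we get $u\otimes\alpha M\in L_t$ for all $u\in U_t$ and all forms $\alpha$ on $E_t$. Hence $\alpha M\in F_t$ for all $\alpha$.

(2) The case $s=0$ is trivial. Otherwise take generic vectors $u_1,\dots,u_{2s}$. The span of $s$ consecutive vectors and the span of $s+1$ consecutive vectors containing them have nested spaces $F$ of equal dimension. These spaces coincide. Moving along the sequence gives

$$F(\langle u_1,\dots,u_s\rangle)=F(\langle u_{s+1},\dots,u_{2s}\rangle).$$

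Thus $F$ agrees on a generic pair of $s$-dimensional subspaces, so it is generically constant.

(3) By part (1), the kernel of $\pi_t:L_{s,t}\to L_t$ is exactly $(E_t/E_s)\otimes F_t$. Given $\bar M\in L_t$, choose a preimage $M\in L_{s,t}$. Both the vector $M\beta_0$ and the class $\sigma(\bar M)$ of $M$ in $U_s\otimes(V/F_t)$ are independent of this choice and linear in $\bar M$. Define the quadratic map

$$\psi(\bar M)=(M\beta_0)\otimes(\alpha_0\bar M).$$

For $\bar M\in Z_t$ we have $\pi_t\psi(\bar M)=\bar M$. Also, any rank-one preimage of $\bar M$ in $L_{s,t}$ equals $\psi(\bar M)$. It remains to show that $\psi(\bar M)\in L_{s,t}$ exactly when $\sigma(\bar M)$ has rank one.

Note that $\alpha_0\sigma(\bar M)\beta_0=1$. If $\psi(\bar M)\in L_{s,t}$, then $\sigma(\bar M)$ is its class, and so has rank one. Conversely, if $\sigma(\bar M)$ has rank one, it equals the class of $\psi(\bar M)$. Then $\psi(\bar M)-M$ lies in both $U_s\otimes F_t$ and $(E_t/E_s)\otimes V$. It therefore lies in $(E_t/E_s)\otimes F_t\subseteq L_{s,t}$.

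(4) Take $s=0$ in part (3). The image of $Z(L)$ is defined in $L_t$ by the $2\times2$ minors of $\bar M$ and the quadratic conditions $\psi(\bar M)\in L$. □

**Proof of Theorem 3:** The lower bound follows from Section A.1. For the upper bound, fix $0<\varepsilon\le1$ and put

$$B(k)=A\cdot4^{(1+\varepsilon)\sqrt k},\qquad A\ge1.$$

We show that if $m\ge m_0$ and $N(k)\le B(k)$ for all $k<m$, then $N(m)\le B(m)$. The threshold $m_0$ will depend only on $\varepsilon$. By (1), the choice $A=2^{m_0}$ then starts the induction, and the theorem follows because $\varepsilon$ is arbitrary. Below, $m$ is large in terms of $\varepsilon$.

*Step 1: components of large dimension have small total degree.* Put

$$\ell=\log_2(2m),\qquad\theta=\sqrt m/\ell,\qquad\gamma=2^{-\varepsilon/(2\ell)}.$$

Consider $X,k,p,q$ as in Lemma 2, with $k\le m+\theta$. If $\min(p,q)\le\theta$, then (D1) and (D3) give $\deg X\le(2m)^\theta=2^{\sqrt m}$.

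Otherwise $k-p$ and $k-q$ are less than $m$. Since $\sqrt{k-p}\le\sqrt k-p/(2\sqrt k)$ and $p/\sqrt k\ge1/(2\ell)$, we have

$$B(k-p)\le\gamma\,2^{-p/\sqrt k}B(k).$$

The same holds for $q$. By the last claim of Lemma 2, $B(k-p)+B(k-q)\le\gamma B(k)$.

Induction on $e$, using Lemma 2, now gives

$$N_e(k)\le\gamma^eB(k)+2^{e+\sqrt m}.$$

This holds for $k<m$ when $e=0$, and for $k\le m+\theta$ when $e\ge1$.

We have $B(m+\theta)\le2B(m)$. For $e\le m^{1/4}$ we also have $2^{e+\sqrt m}\le\gamma^eB(m)$. Summing over at most $2m$ dimensions and using (1), we obtain the following estimate.

> **(S)** If $\dim L'\le m+\theta$ and $1\le e\le m^{1/4}$, then the components of $Z(L')$ of dimension at least $e$ have total degree at most $6m\gamma^eB(m)$.

*Step 2: sorting the isolated points.* Let $\dim L\le m$, and let $\Gamma$ be the set of isolated points of $Z(L)$. Replacing $L,U,V$ by the spans of these points and their factors, we may assume $p=\dim U\le m$ and $\dim V\le m$. Put

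$$K_i=\lceil m^{i/20}\rceil\quad(1\le i\le4),\qquad T=p-K_4-1.$$

If $T<0$, then $|\Gamma|\le m^{K_4}\le B(m)$ by (D3). Assume $T\ge0$.

Choose the generic flag so that no point of $\Gamma$ has its first factor in $E_T$. By Lemma 3(2), for stable $s$ the set $Z(L+U\otimes F_s)$ does not depend on the flag. We may therefore also require the following.

> **(P)** For stable $s\le T$, the image in $\mathbb P(U)$ of each component of $Z(L+U\otimes F_s)$ either misses $\mathbb P(E_s)$ or projects onto a dense subset of $\mathbb P(U_s)$.

For a generic flag, the first alternative holds when this image has dimension less than $p-s$, and the second holds otherwise.

For $z\in\Gamma$, let $e_z(j)$ be the local dimension of $Z_j$ at $\pi_jz$. Thus $e_z(0)=0$. Let $t(z)$ be the largest $t\le T$ such that $e_z(j)<K_4$ for all $j\le t$. Fix $t$, and consider the points $z=u\otimes v$ with $t(z)=t$, assuming that there are some.

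For such a point, $v\notin F_t$. Otherwise $Z_t$ would contain $\mathbb P(U_t\otimes v)$, which passes through $\pi_tz$ and has dimension at least $K_4$. Also, $Z_t$ contains $\pi_tu\otimes(v+F_t)$, so $\dim F_t<K_4$.

Choose $\alpha_0$ vanishing on $E_T$ and $\beta_0$ vanishing on $F_t$, with $\alpha_0z\beta_0\ne0$ at all these points. We work in the corresponding charts. Lemma 3(4), applied at any index $j\le t$, shows that the points $\pi_jz$ are distinct isolated solutions of a system of quadratic equations. By (D1), this gives a counting rule.

> **(C)** Let $j\le t$, and let $X$ be an algebraic set in the chart of $L_j$. At most $2^k\deg X$ of the points $\pi_jz$ are points of $X$ of local dimension at most $k$.

If $t=T$, then (C) and (D3) bound the number of points by $2^{K_4}\deg Z_T\le(2m)^{K_4}\le B(m)/2$.

Now let $t<T$. There is a stable $s\le t$ with $t-s\le K_4$. If $t\le K_4$, take $s=0$. Otherwise, since $\dim F_t<K_4$, the dimension of $F_j$ cannot increase at each of the last $K_4$ steps before $t$. Fix such an $s$. Then

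$$\dim L_{s,t}\le m+K_4^2\le m+\theta.\tag{2}$$

Sort the points further by the values $e=e_z(t)$ and $e'=e_z(s)$, both less than $K_4$. Including the choice of $t$, there are at most $m^3$ classes.

*Step 3: counting a class.* Every point of a class falls under at least one of the following four cases.

**Case 1: $e<K_3$.** Let $X$ be the union of the components of $Z_{t+1}$ of dimension at least $K_4$. It contains $\pi_{t+1}z$, by the definition of $t$. Let $X^*$ be its preimage in the chart of $L_t$. Then $\deg X^*\le\deg X$ and $\dim X^*<m$.

Choose a form $\alpha_1$ on $U_t$ that is non-zero on $E_{t+1}/E_t$. A matrix $M\in X^*$ has rank one exactly when $\alpha_1M=\tau\alpha_0M$ for some $\tau$. By (D3), $\deg(X^*\cap Z_t)\le m\deg X$. Rules (C) and (S) bound the number of points by

$$6m^2\,2^{K_3}\gamma^{K_4}B(m).$$

**Case 2: $e'\ge K_1$.** Let $X$ be the union of the $e'$-dimensional components of $Z_s$. Let $\bar W$ be the union of those components of $X\cap R_{0,s}$ that contain one of the points $\pi_sz$. By Lemma 3(3) and Theorem 2,

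$$\deg\bar W\le G(e')\deg X.$$

Let $W\subseteq Z(L_{0,s})$ be the isomorphic lift of $\bar W$. We claim that $\deg W=\deg\bar W$.

Each component of $W$ lies in a component $Y$ of $Z(L+U\otimes F_s)$ through one of our points $z$. Since $\pi_s(L+U\otimes F_s)=L_s$, the image of $Y$ is an irreducible subset of $Z_s$ through $\pi_sz$. Its dimension is less than $K_4\le\dim\mathbb P(U_s)$. This excludes the second alternative of (P).

Hence the projective closure of $W$ misses the center of the projection $\pi_s$, and (D2) proves the claim.

Our points are isolated in the linear section $W\cap L$. By (D1) and (S), their number is at most

$$6m\,G(e')\gamma^{e'}B(m).$$

**Case 3: $e'<K_1$, and $Z(L_{s,t})$ has local dimension at least $K_2$ at $\pi_sz$.** Let $X$ be the union of the components of $Z(L_{s,t})$ of dimension at least $K_2$. By (2), estimate (S) applies to $X$.

The linear section $X\cap L_s$ lies in $Z_s$. It contains each $\pi_sz$, with local dimension less than $K_1$. Rule (C) bounds the number of points by

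$$6m\,2^{K_1}\gamma^{K_2}B(m).$$

**Case 4: $e\ge K_3$, and $Z(L_{s,t})$ has local dimension less than $K_2$ at $\pi_sz$.** Let $X$ be the union of the $e$-dimensional components of $Z_t$. By Theorem 2,

$$\deg(X\cap R_{s,t})\le G(e)\deg X.$$

This intersection contains each $\pi_tz$. By the isomorphism of Lemma 3(3), its local dimension there is less than $K_2$. Rules (C) and (S) bound the number of points by

$$6m\,2^{K_2}G(e)\gamma^eB(m).$$

*Step 4: summation.* We have $\log_2\gamma=-\varepsilon/(2\ell)$ and $K_{i+1}/K_i\sim m^{1/20}$. Also $\log G(j)=O(\sqrt j\log m)$ for $1\le j\le m$. In each of the four bounds, the power of $\gamma$ therefore dominates the other factors in front of $B(m)$. For large $m$, each bound is at most $2^{-m^{1/21}}B(m)$. Thus

$$|\Gamma|\le\left(\tfrac12+4m^3\,2^{-m^{1/21}}\right)B(m)\le B(m).$$

No requirement on the size of $m$ involved $A$, so the induction is complete. □

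### A.4 ANY NUMBER OF CAUSES

**Proof of Theorem 4:** Let $L\subseteq U_1\otimes\dots\otimes U_k$ have dimension at most $m$, and let $\Pi\subseteq\mathbb P(L)$ be its set of rank-one tensors.

We may assume $k\le m^2+1$. Indeed, $\Pi$ is defined by the minors of the flattenings that separate one factor from the rest. These minors are quadrics on $L$, so those belonging to at most $m^2$ factors span them all. Merging the remaining factors leaves $\Pi$ unchanged.

Next, $\Pi$ is defined by only $\lceil\log_2k\rceil$ rank-one conditions on matrices. Split the factors into two groups according to each binary digit of their indices. Matrix rank is multiplicative under tensor products, so a tensor that factors across two partitions factors across their common refinement. A tensor that factors across all the digit partitions therefore has rank one.

Work in an affine chart containing the isolated points of $\Pi$, and apply Theorem 2 once for each digit. An algebraic set $X$ of dimension at most $3m^{3/4}$ then contains at most

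$$2^{O(m^{3/8}\log^2m)}\deg X=2^{o(\sqrt m)}\deg X\tag{3}$$

isolated points of $\Pi$.

By (1), $\deg Z(L')\le mN(m)$ whenever $\dim L'\le m$. In view of (3) and Theorem 3, it suffices to find at most $2k$ such sets $Z(L')\subseteq\mathbb P(L)$ whose components of dimension at most $3m^{3/4}$ cover the isolated points of $\Pi$.

For $1\le j<k$, regard $L$ as a space of matrices with factors $U_1\otimes\dots\otimes U_j$ and $U_{j+1}\otimes\dots\otimes U_k$. While the rank-one set has a component of dimension at least $m^{3/4}$, choose a point $u\otimes v$ on it. Then reduce the two factors modulo $u$ and $v$, and replace the matrix space by its image. The reduction kills the tangent space at the chosen point, so the matrix space loses at least $m^{3/4}$ dimensions.

The process stops after at most $m^{1/4}$ rounds. Let $E_j$ and $F_j$ be the accumulated kernels in the two original factors. Each has dimension at most $m^{1/4}$.

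On rank-one matrices $u\otimes v$ with $u\notin E_j$ and $v\notin F_j$, the fibers of the total reduction have dimension at most $2m^{1/4}$. At such points, the original rank-one set for this split has local dimension at most $3m^{3/4}$. These $k-1$ sets are the first members of our list.

Consider an isolated point $z=u_1\otimes\dots\otimes u_k$ of $\Pi$ that is not yet covered. For each $j<k$, either $u_1\otimes\dots\otimes u_j\in E_j$ or $u_{j+1}\otimes\dots\otimes u_k\in F_j$. Put $E_0=F_k=\mathbb C$, and take the least $j\ge1$ for which the second alternative holds. Then

$$z\in L'=L\cap(E_{j-1}\otimes U_j\otimes F_j).$$

Regard $L'$ as a space of matrices with factors $U_j$ and $E_{j-1}\otimes F_j$. The fiber through $z$ of the map $Z(L')\to\mathbb P(E_{j-1}\otimes F_j)$ is a projective linear space contained in $\Pi$. Since $z$ is isolated, this fiber is a single point. Hence $Z(L')$ has local dimension at most $\sqrt m$ at $z$. There are at most $k$ such spaces $L'$, which completes the covering.

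For the statement about networks, let $L$ be the image of the complex linear map $\lambda\mapsto M(\lambda)$. If this map has a non-zero kernel, no zero point is isolated. Otherwise it takes distinct isolated zero points to distinct isolated points of $\Pi$. Theorem 1 gives the matching lower bound with simple zero points. □

### A.5 UNINSTANTIATED ANCESTORS

**Proof of Theorem 5:** For type II, the equations imply that every complex linear combination of the $M_i(\lambda)$ has rank at most one. Two rank-one matrices whose sum has rank at most one share their column space or their row space. It follows that the non-zero $M_i(\lambda)$ all have the same column space, or all have the same row space. Conversely, either condition on rank-one matrices implies the equations.

The solution set is therefore the union of two rank-one sets. One belongs to the matrix obtained by placing the $M_i(\lambda)$ side by side, and the other to the matrix obtained by stacking them. The union has at most $2N(m)$ isolated points. Theorem 1, with $x$ irrelevant to $c$, gives the lower bound.

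For type I, (D1) applied in $\mathbb P^{m-1}$ gives the upper bound $2^{m-1}$. To attain it, let $x$ have $m-1$ outcomes. Put

$$\kappa=\frac1{4m},\qquad\mu=\frac1m\sum_k\lambda_k,\qquad\nu_i=\kappa(\lambda_i-\lambda_m),$$

and define

$$M_i(\lambda)=\begin{bmatrix}\mu+(2+\kappa)\nu_i&\mu+\nu_i\\ \mu+\nu_i&\mu\end{bmatrix}.$$

In each entry, the coefficients of $\lambda_1,\dots,\lambda_m$ are positive and sum to one. They therefore define a table $Pr(c|abx)$.

We have $\det M_i(\lambda)=\nu_i(\kappa\mu-\nu_i)$. The equations thus say that $\lambda_i-\lambda_m\in\{0,\mu\}$ for every $i<m$. If $\mu=0$, then $\lambda=0$. With $\mu=1$ there are exactly $2^{m-1}$ solutions. If $j$ of the differences equal $1$, then $\lambda_m=1-j/m>0$, so every solution is a state of evidence. □
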